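\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\RN}{\mathbb R^N}
\newcommand{\calN}{\mathcal N}
\newcommand{\calE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\avar}{avar}
\DeclareMathOperator{\diag}{diag}

\title{A Condition Number for Hamiltonian Monte Carlo\\ Beyond Gaussian Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The work done by Hamiltonian Monte Carlo is set by the energy error of the leapfrog integrator. For Gaussian targets with slowly decaying spectra, Langmore et al.\ stated a normal limit for this error and derived from it a condition number $\kappa$. We prove the normal limit for a class of ill-conditioned targets that need not be Gaussian, of product form, or log-concave, with no bound on the ratio of their scales. The condition number is then built from the covariance matrices of the position and of the gradient. For integration times such as the exponential, we find the exact spectral condition under which the limit is normal. This corrects the earlier theorem. Finally we show, for every Gaussian in every dimension, that an effective sample costs $\kappa$ leapfrog steps up to universal constants, under the best tuning with bounded randomization.
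\end{abstract}

\noindent\textbf{Keywords:} Hamiltonian Monte Carlo, condition number, energy error, Fisher information, effective sample size.

\section{Introduction}

Hamiltonian Monte Carlo (HMC) samples a density $p\propto e^{-U}$ on $\RN$ by taking $\ell$ leapfrog steps of size $h$ and accepting the endpoint with probability $1\wedge e^{-\Delta}$, where $\Delta$ is the error in the energy. The law of $\Delta$ determines how large $h$ can be, and so how many steps it takes to cross the target. For a Gaussian with standard deviations $\sigma_1\ge\dots\ge\sigma_N$ along its principal axes, Langmore, Dikovsky, Geraedts, Norgaard and von Behren \cite{L} measure this number of steps by $\kappa=(\sum_n(\sigma_1/\sigma_n)^4)^{1/4}$. Their main theorem \cite[Theorem 3.1]{L} asserts that $\Delta\to\calN(\alpha/2,\alpha)$ for a step size of order $\sigma_1/\kappa$ and a random integration time of order $\sigma_1$, provided that
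\begin{equation}\label{eq:decay}
\sigma_1\Big(\sum_n\sigma_n^{-7}\Big)\Big(\sum_n\sigma_n^{-4}\Big)^{-3/2}\to0 .
\end{equation}

Our main result (theorem \ref{thm:limit}) assumes neither Gaussianity nor \eqref{eq:decay}. The condition number becomes
\[
\kappa=\|\Cov X\|_2^{1/2}\,\|\Cov\nabla U(X)\|_F^{1/2},\qquad X\sim p,
\]
with the spectral and Frobenius norms. We require that fluctuations of the Hessian barely change the phases of the \emph{fast} oscillations during one trajectory. They may be far larger than the curvature in the slow directions. The coordinates may be dependent, the target may be multimodal, and a trajectory may contain arbitrarily many fast periods.

Within this class we characterize the spectra for which the limit is normal: no frequency band of width $1/\sigma_1$ may carry a fixed share of $\kappa^4$. This condition is always sufficient, and it is necessary if the density of the integration time is positive near zero. It does not follow from \eqref{eq:decay}, and the theorem of \cite{L} fails as stated for the standard Gaussian (section \ref{sec:flat}).

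A limit for $\Delta$ does not by itself show that $\kappa$ steps are needed, or are enough, to sample. Theorem \ref{thm:cost} proves both for each individual Gaussian, with no asymptotics and no logarithmic factors. That theorem is restricted to Gaussians. Our other results assume a globally bounded Hessian.

Normal limits for $\Delta$ are known for independent copies of a fixed density over a fixed time \cite{BPRSS}, and for rescaled copies over a single integrator step \cite{DSZ}. For Gaussians and deterministic $\ell$, Calvo, Sanz-Alonso and Sanz-Serna \cite{CSS} prove a normal limit under hypotheses only on the mean errors of the components. They do not need \eqref{eq:decay}, and in the Gaussian case our limit theorem adds to theirs the analysis of random $\ell$. Norton and Fox \cite{NF} allow changes of measure from a Gaussian, with linear proposals. Kennedy and Pendleton \cite{KP} treat free fields, and expect their findings to extend to theories in which most modes interact weakly. Theorem \ref{thm:law} is a rigorous statement of this kind. For dependent targets, \cite{CGJ,BR,O} bound the energy error from above in order to prove mixing estimates, whereas we determine its law. We borrow the Frobenius--Lipschitz hypothesis from \cite{CGJ}, and the corrected energy and its treatment in midpoint coordinates from \cite{BR,O}. As for cost on Gaussians, \cite{AGS} gives a mixing bound of order $(\sigma_1/\sigma_N)N^{1/4}$ up to logarithms, a quantity that can exceed $\kappa$ by a factor of order $N^{1/4}$. The lower bounds of \cite{LST} concern targets chosen after a deterministic tuning has been fixed.

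Section \ref{sec:hmc} fixes notation. Section \ref{sec:main} states the results on integration error, and section \ref{sec:examples} applies them to some families of targets. Section \ref{sec:cost} is about cost. The longer proofs are collected in section \ref{sec:proofs}.

\section{The Leapfrog Sampler}\label{sec:hmc}

See \cite{N} for background. Throughout, $U\in C^2(\RN)$ has bounded Hessian, and $p\propto e^{-U}$ is a probability density with finite covariance. Put $g=\nabla U$ and $H(x,\xi)=U(x)+|\xi|^2/2$. One leapfrog step $\Psi(x,\xi)=(x',\xi')$ is
\begin{equation}\label{eq:leapfrog}
v=\xi-\tfrac h2g(x),\qquad x'=x+hv,\qquad \xi'=v-\tfrac h2g(x').
\end{equation}
From $x$, HMC draws $\xi\sim\calN(0,I_N)$, and moves to the position of $\Psi^\ell(x,\xi)$ with probability $1\wedge e^{-\Delta}$, where
\[
\Delta=H(\Psi^\ell(x,\xi))-H(x,\xi).
\]
Otherwise it stays at $x$. The chain is reversible with respect to $p$. As in \cite{L}, we work in equilibrium: $(x,\xi)\sim\mu:=p\otimes\calN(0,I_N)$.

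\section{$\kappa$ and Integration Error in HMC}\label{sec:main}

\subsection{$\kappa$ for a general target}

Let $\sigma_1^2$ be the largest eigenvalue of $\Cov X$. Integration by parts, with a cutoff, gives $\E|g(X)|^2<\infty$, $\E g(X)=0$ and
\[
J:=\E\,\nabla^2U(X)=\E\,g(X)g(X)^T .
\]
This is the Fisher information matrix. Write its eigenvalues as $\omega_1^2\le\dots\le\omega_N^2$, and call the $\omega_n\ge0$ \emph{frequencies}. For a unit vector $u$ we have $\Cov(u\cdot X,u\cdot g(X))=1$, so $\sigma_1\omega_1\ge1$. Define
\begin{equation}
\nu=\Big(\sum_n\omega_n^4\Big)^{1/4},\qquad \kappa=\sigma_1\nu,\qquad w_n=\frac{\omega_n^4}{\nu^4},\qquad \alpha=\frac{(h\nu)^4}{32}.
\end{equation}
For a Gaussian $\omega_n=1/\sigma_n$, and $\nu,\kappa$ are those of \cite{L}.

Next we measure the departure from Gaussianity. Let
\[
R(x)=\nabla^2U(x)-J,\qquad K=\sup_x\|R(x)\|_2,\qquad L=\sup_{x\ne x'}\frac{\|R(x)-R(x')\|_F}{|x-x'|},
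\]
and let $C_P$ be the least constant with $\Var_pf\le C_P\E_p|\nabla f|^2$ for all locally Lipschitz $f$. Both $L$ and $C_P$ may be infinite. Set
\begin{equation}
\Lambda=\min\big\{K\sqrt N,\ K+L\sqrt{C_P}\big\},\qquad
\bar\omega=\Big(\frac{\tr J^2}{\tr J}\Big)^{1/2},\qquad
\delta=\frac{\sigma_1\Lambda}{\bar\omega}.
\end{equation}
A change of $\Lambda$ in curvature shifts the frequency $\bar\omega$ by about $\Lambda/\bar\omega$, and $\delta$ is the phase shift this produces over time $\sigma_1$. Gaussians have $\delta=0$. Adding a quadratic form to $U$ changes neither $L$ nor, up to a factor of two, $K$.

\subsection{The law of the error in fixed dimension}

Let $\zeta_0,\zeta_1,\dots$ be independent standard normal variables. For $h\omega_N<2$ put
\begin{equation}\label{eq:A}
\eps_n=\Big(\frac{h\omega_n}2\Big)^2,\qquad \theta_n=2\arcsin\frac{h\omega_n}2,\qquad
A_\ell=\sum_{n=1}^N\frac{\eps_n^2}{1-\eps_n}\sin^2(\ell\theta_n)\,\zeta_n^2 .
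\end{equation}
Note that $\sum_n\eps_n^2=2\alpha$. We compare laws by
\[
d(Y,Y')=\sup\big\{|\E F(Y)-\E F(Y')|:\ F\in C^2,\ |F|,|F'|,|F''|\le1\big\},
\]
which metrizes convergence in distribution.

\begin{theorem}\label{thm:law}
Fix $\ell\ge1$.
\begin{enumerate}
\item[(i)] If $p$ is Gaussian and $h\omega_N<2$, then $\Delta$ has exactly the law of $A_\ell/2+\sqrt{A_\ell}\,\zeta_0$.
\item[(ii)] For any target, if $h\omega_N\le1/2$, $\alpha\le\alpha_0$ and $0<\beta<1$, then
\[
d\Big(\Delta,\ \frac{A_\ell}2+\sqrt{A_\ell}\,\zeta_0\Big)\le C\Big[\Big(1+\frac{h\ell}{\sigma_1}\Big)\delta\Big]^\beta ,
\]
where $C$ depends only on $\alpha_0$ and $\beta$.
\end{enumerate}
\end{theorem}

So when $\delta$ is small, HMC makes nearly the same error, in law, on $p$ as on $\calN(0,J^{-1})$. The proof does not show that the two flows stay close, and uses no Gronwall estimate. It follows only the quantity $|g|^2$ along the trajectory.

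\subsection{Acceptance probabilities for sequences of targets}

Now let $\ell=\lceil\sigma_1T/h\rceil$, where $T$ is independent of everything else and has a fixed density $\rho$ on $(0,\infty)$. The largest share of $\kappa^4$ in a frequency band of width $1/\sigma_1$ is
\begin{equation}
\lambda=\sup_{a\in\mathbb R}\ \sum_{n:\ a\le\sigma_1\omega_n<a+1}w_n .
\end{equation}
All limits are along a sequence of targets and step sizes, whose index we suppress.

\begin{theorem}\label{thm:limit}
Suppose $\alpha\to\alpha_\infty\in(0,\infty)$ and $\delta\to0$.
\begin{enumerate}
\item[(i)] If $\lambda\to0$, then $\Delta\to\calN(\alpha_\infty/2,\alpha_\infty)$ in distribution.
\item[(ii)] Conversely, suppose $h\omega_N\le1/2$, and $\rho>0$ almost everywhere on some interval $(0,t_0)$. If $\Delta$ converges in distribution to any normal law, then $\lambda\to0$.
\end{enumerate}
Moreover, if $\rho$ has bounded variation and finite mean, and $0<\beta<1$, then every target and step size with $\alpha\le\alpha_0$ satisfy
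\begin{equation}\label{eq:rate}
d\big(\Delta,\calN(\alpha/2,\alpha)\big)\le C\Big(\delta^\beta+\sqrt{\lambda\log(e/\lambda)}\Big),\qquad C=C(\alpha_0,\beta,\rho).
\end{equation}
\end{theorem}

The hypothesis on $\delta$ often comes for free. By the next lemma, $\lambda\to0$ implies $\delta\to0$ whenever the scale-free quantity $\sigma_1^2\Lambda$ stays bounded.

\begin{lemma}\label{lem:free}
$\delta\le\sigma_1^2\Lambda\sqrt{2\lambda}$.
\end{lemma}
\begin{proof}
Group the indices by the integer part of $\sigma_1\omega_n\ge1$. Then $(\sigma_1\bar\omega)^{-2}=\sum_nw_n(\sigma_1\omega_n)^{-2}\le\lambda\sum_{j\ge1}j^{-2}\le2\lambda$.
\end{proof}

The tuning rule of \cite{L} therefore holds beyond Gaussians, with the same constant.

\begin{corollary}
Suppose $\delta\to0$, $\lambda\to0$ and $\E T<\infty$. Let $\bar a\in(0,1)$, let $\Phi$ be the normal distribution function, and take
\[
h=\frac{c_{\bar a}}{\nu},\qquad c_{\bar a}=2^{7/4}\sqrt{\Phi^{-1}(1-\bar a/2)} .
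\]
Then the mean acceptance probability tends to $\bar a$, and $\E\ell/\kappa\to\E T/c_{\bar a}$.
\end{corollary}
\begin{proof}
Here $\alpha=4\Phi^{-1}(1-\bar a/2)^2$. The bounded continuous function $1\wedge e^{-x}$ has mean $2\Phi(-\sqrt\alpha/2)=\bar a$ under $\calN(\alpha/2,\alpha)$. Also $\ell=\lceil\kappa T/c_{\bar a}\rceil$ and $\kappa^4\ge N\ge1/\lambda\to\infty$.
\end{proof}

\section{$\kappa$ for Some Families of Targets}\label{sec:examples}

\subsection{Linear inverse problems with non-Gaussian priors}\label{sec:inverse}

Let $U(x)=U_0(x)+\frac12|Gx-y|^2$, with the matrix $G$ and the data $y$ arbitrary. Suppose $I\preceq\nabla^2U_0\preceq K_0I$, and that $\nabla^2U_0$ is $L_0$-Lipschitz in Frobenius norm, with $K_0,L_0$ fixed. Strong convexity gives $\sigma_1^2\le C_P\le1$, so $\Lambda\le K_0+L_0$. Hence $\delta\to0$ as soon as $\bar\omega\to\infty$, however slowly. By lemma \ref{lem:free}, the single condition $\lambda\to0$ gives the normal limit.

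\subsection{Power laws}

Let $U(x)=\frac12\sum_nn^{2k}x_n^2+U_0(x)$ with $k>0$ and $\|\nabla^2U_0\|_2\le K_0$. Weyl's inequality gives $|\omega_n^2-n^{2k}|\le K_0$. So $\bar\omega\asymp N^k$ and $\max_nw_n=O(1/N)$. A band of width $1/\sigma_1\le\omega_1=O(1)$ holds $O(1+N^{1-k})$ frequencies, whence
\[
\lambda=O\big(N^{-\min(k,1)}\big).
\]
For $U_0=0$ the normal limit thus holds for all $k>0$. By comparison, the left side of \eqref{eq:decay} is of order $N^{k-1/2}$. That assumption covers only $k<1/2$, contrary to a remark in \cite{L}.

For general $U_0$ we have $\delta=O(\sigma_1N^{1/2-k})$. So for $k>1/2$, the case of a trace class prior, the normal limit holds whenever $\sigma_1$ stays bounded. This is so if $U_0$ is convex or uniformly bounded. No third derivative is needed, and the target may be multimodal. For $0<k\le1/2$, section \ref{sec:inverse} covers convex $U_0$ with uniformly Frobenius--Lipschitz Hessian.

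\subsection{Flat spectra}\label{sec:flat}

Let $p=\calN(0,I_N)$, with $T$ uniform on $(0,1)$. The hypotheses of \cite[Theorem 3.1]{L} hold, since the left side of \eqref{eq:decay} equals $N^{-1/2}$. The step size prescribed there makes our $\alpha$ constant. Then $\ell\theta_n\to T$, and $A_\ell\to2\alpha\sin^2T$ in probability. By theorem \ref{thm:law}(i), $\Delta$ tends to a mixture of normal laws. Its variance exceeds twice its mean by $\alpha^2\Var(\sin^2T)>0$, so it is not the limit asserted in \cite{L}. The gap in the argument there is that the component errors are independent only conditionally on $T$.

Theorem \ref{thm:limit} repairs the statement. When $\lambda\to0$, the Riemann--Lebesgue lemma gives $\sum_nw_n\E\sin^2(\sigma_1\omega_nT)\to1/2$. The parameter called $\alpha$ in \cite{L} is then our $\alpha_\infty$, and the conclusion stated there holds.

Flat spectra also show that $\delta$ must be small, not merely bounded, for the approximation in theorem \ref{thm:law}(ii) to become exact. Take $N$ independent copies of $e^{-u}$ on $\mathbb R$, where $u$ is smooth, strongly convex and not quadratic, with bounded derivatives of each order $\ge2$. Then $\delta$ is bounded. For $h=N^{-1/4}$ and $h\ell\to t$, the limit of $\Delta$ is normal with a variance $\Sigma(t)$ \cite{BPRSS}. As $t\to0$, $\Sigma(t)/t^2$ tends to the one-step coefficient $\E[5(u''')^2+3(u'')^3]/48$ (see \cite[section 3.1]{DSZ}). By Jensen's inequality this exceeds the coefficient $(\E u'')^3/16$ given by \eqref{eq:A}.

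\section{$\kappa$ and the Cost of an Effective Sample}\label{sec:cost}

A \emph{tuning} is a law for $(h,\ell)\in(0,\infty)\times\{1,2,\dots\}$, from which a fresh pair is drawn at each iteration, independently of the state. For the stationary chain $(X_j)$ define
\[
\avar(f)=\lim_{k\to\infty}\frac1k\Var\sum_{j=1}^kf(X_j)\in[0,\infty],\qquad
\mathrm{Cost}=\E\ell\cdot\sup_{|f|\le1}\avar(f).
\]
In the long run, $n$ leapfrog steps estimate the mean of the worst observable bounded by one with variance $\mathrm{Cost}/n$. We measure the randomization of a tuning by
\[
\Gamma=\frac{\E[h^{-4}]\,(\E[h\ell])^2\,\E[(h\ell)^2]}{(\E\ell)^4},
\]
assuming these moments finite. For fixed $h$, $\Gamma=\E\ell^2/(\E\ell)^2$. This is at most $2$ if $\ell$ is constant, uniform on a range of integers, or geometric.

\begin{theorem}\label{thm:cost}
Let $p$ be any Gaussian density, in any dimension.
\begin{enumerate}
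\item[(i)] Every tuning has $\mathrm{Cost}\ge\kappa/(10\,\Gamma^{1/4})$.
\item[(ii)] For $h=1/(3\nu)$ and $\ell$ uniform on $\{1,\dots,\lceil9\kappa\rceil\}$, we have $\avar(f)\le C\|f\|_{L^4(p)}^2$ for all $f\in L^4(p)$, and $\mathrm{Cost}\le C\kappa$. The constant $C$ is universal.
\end{enumerate}
\end{theorem}

Part (i) includes unstable step sizes and resonant trajectory lengths. For fixed $h$ its proof gives
\[
\mathrm{Cost}\ge\kappa\max\Big\{\frac1{\pi h\nu},\ \frac{h\nu}{\sqrt{260\pi\Gamma}}\Big\}.
\]
So, for bounded $\Gamma$, only step sizes of order $1/\nu$ can achieve a cost of order $\kappa$.

\section{Proof of the Main Results}\label{sec:proofs}

The algorithm commutes with rotations, so we take $J$ diagonal.

\subsection{The Gaussian law}

\begin{proof}[Proof of theorem \ref{thm:law}(i)]
Center the Gaussian. In component $n$, the map $\Psi^\ell$ acts on the standard normal pair $(\omega_nx_n,\xi_n)$ by the matrix
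\begin{equation}\label{eq:matrix}
O_n=\begin{pmatrix}\cos\ell\theta_n&(1-\eps_n)^{-1/2}\sin\ell\theta_n\\-(1-\eps_n)^{1/2}\sin\ell\theta_n&\cos\ell\theta_n\end{pmatrix}.
\end{equation}
For $\ell=1$ this is \eqref{eq:leapfrog}, and the general case follows by taking powers. We have $\det O_n=1$ and $\|O_n\|_F^2=2+a_n$, with $a_n=\eps_n^2\sin^2(\ell\theta_n)/(1-\eps_n)$. So $O_n^TO_n-I$ has trace $a_n$ and determinant $-a_n$. The characteristic function of the error in this component is a Gaussian integral, as in \cite{KP}. It equals
\[
\det\big(I-it(O_n^TO_n-I)\big)^{-1/2}=\big(1+a_n(t^2-it)\big)^{-1/2}=\E\,e^{a_n\zeta_n^2(it-t^2)/2}.
\]
The product over $n$ is $\E\,e^{A_\ell(it-t^2)/2}$, as required.
\end{proof}

\subsection{Tools and relations among the scales}\label{sec:tools}

Sections \ref{sec:tools}--\ref{sec:trajectory} prove theorem \ref{thm:law}(ii). Constants $C$ depend only on $\alpha_0$ and $\beta$. Put
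\[
\eta=(\sigma_1+h\ell)\Lambda/\bar\omega,\qquad \Omega=(\tr J)^{1/2}=(\E|g(X)|^2)^{1/2}.
\]
If $\eta=0$, the target is Gaussian. Since $d\le2$, we may therefore assume $0<\eta\le\eta_0$ for a small constant $\eta_0$.

We have $K\le\Lambda$, $\sigma_1^2\le C_P$, $1/\sigma_1\le\omega_1\le\bar\omega\le\nu$ and $h\nu\le C$. Also $\Omega/\nu^2=1/\bar\omega$. Hence
\begin{equation}\label{eq:scales}
h\le C/\bar\omega,\qquad h^2\Omega\le C/\bar\omega\le C\sigma_1,\qquad \sqrt N\le\sigma_1\Omega,
\end{equation}
and consequently
\begin{equation}\label{eq:small}
h^2\Lambda\sqrt N+Kh^4\Omega^2+\ell h^2\Lambda+\ell h^3\Lambda\Omega\le C\eta,\qquad hK\sqrt N\le C\Omega .
\end{equation}

Let $\|f\|_{\exp}=\inf\{c>0:\E_pe^{|f|/c}\le2\}$. This is a norm, and it dominates a multiple of the $L^2(p)$ norm. We use four standard facts, with $v\sim\calN(0,I_N)$.
\begin{enumerate}
\item[(F1)] The Gaussian Poincar\'e inequality: $\Var f(v)\le\E|\nabla f(v)|^2$.
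\item[(F2)] The Maurey--Pisier inequality \cite{P}: $\E e^{f(v)-\E f(v)}\le\E\exp(\pi^2|\nabla f(v)|^2/8)$.
\item[(F3)] For a Lipschitz vector field $b$, two integrations by parts give $\E(b(v)\cdot v-\operatorname{div}b(v))^2\le\E|b(v)|^2+\E\|\nabla b(v)\|_F^2$.
\item[(F4)] If $f$ is $1$-Lipschitz, then $\|f-\E_pf\|_{\exp}\le C\sqrt{C_P}$, with $C$ universal (see \cite{BL}).
\end{enumerate}

\begin{lemma}\label{lem:trace}
For a matrix $B$ and $0\le t\le h$, let $f_{B,t}(m)=\E_v\tr(BR(m+tv))$. Then $\|f_{B,t}\|_{\exp}\le C\Lambda\|B\|_F$.
\end{lemma}
\begin{proof}
Always $|f_{B,t}|\le K\sqrt N\|B\|_F$. Suppose now that $L$ and $C_P$ are finite. Then $f_{B,t}$ is $L\|B\|_F$-Lipschitz, so by (F4) it remains to bound its mean. We have $\E_pf_{B,0}=0$ by the definition of $J$. The heat equation and integration by parts give, for $t>0$,
\[
\frac{d}{dt}\E_pf_{B,t}=t\,\E_p\tr\nabla^2f_{B,t}=t\,\E_p[g\cdot\nabla f_{B,t}].
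\]
Thus $|\E_pf_{B,t}|\le h^2\Omega L\|B\|_F\le CL\sqrt{C_P}\|B\|_F$ by \eqref{eq:scales}.
\end{proof}

\subsection{Quadratic forms in the gradient}

The position $X$ may be far from Gaussian, but certain quadratic forms cannot tell $g(X)$ from a Gaussian vector. The proof uses the classical Gaussian interpolation, together with the fact that the Hessian yields a Stein kernel for the gradient (compare \cite{F}).

\begin{lemma}\label{lem:static}
Let $X\sim p$, $\xi\sim\calN(0,I_N)$ and $\gamma\sim\calN(0,J)$ be independent. Let
\[
q(g,\xi)=h^2\sum_n\big(a_ng_n^2+b_n\omega_ng_n\xi_n\big)+q_0(\xi),\qquad |a_n|,|b_n|\le1,
\]
with $q_0$ measurable. Then $d\big(q(g(X),\xi),q(\gamma,\xi)\big)\le C\eta$.
\end{lemma}
\begin{proof}
Take $F$ as in the definition of $d$. Put $\phi(g)=F(q(g,\xi))$ and $g_t=\sqrt t\,g(X)+\sqrt{1-t}\,\gamma$. Integrating by parts in $X$ and in $\gamma$, we get
\[
\frac d{dt}\E\phi(g_t)=\E\Big[\nabla\phi(g_t)\cdot\Big(\frac{g(X)}{2\sqrt t}-\frac\gamma{2\sqrt{1-t}}\Big)\Big]=\frac12\E\tr\big(R(X)\nabla^2\phi(g_t)\big).
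\]
All terms are integrable because $\E|g(X)|^2<\infty$. Now $\nabla^2\phi=2h^2F'(q)\diag(a_n)+F''(q)\nabla_gq\,\nabla_gq^T$. By lemma \ref{lem:trace}, used with no smoothing, the first term contributes at most $Ch^2\Lambda\sqrt N$. The second contributes at most $K\E|\nabla_gq(g_t,\xi)|^2\le CKh^4\Omega^2$, since $\E g_tg_t^T=J$. Integrate over $t\in(0,1)$ and use \eqref{eq:small}.
\end{proof}

\subsection{One leapfrog step}

For $z=(x,\xi)$, let $v=\xi-\frac h2g(x)$ and $m=x+\frac h2v$. The map $z\mapsto(m,v)$ is a composition of two shears, hence a volume preserving bijection. We regard functions of $z$ as functions of $(m,v)$, and write $\|\cdot\|$ for the $L^2$ norm when $(m,v)\sim\mu$. Let $g_\pm$ and $R_\pm$ be the values of $g$ and $R$ at $m\pm\frac h2v$.

Define
\[
V(z)=\frac{h^2}8\big(|g(x)|^2-\tr J\big),\qquad \tilde H=H-V .
\]
Substituting $\xi=v+\frac h2g_-$ and $\xi'=v-\frac h2g_+$ gives the corrected energy identity (see \cite{BR,O})
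\begin{equation}\label{eq:r}
\tilde H(\Psi z)-\tilde H(z)=r(z):=U(m+\tfrac h2v)-U(m-\tfrac h2v)-\tfrac h2v\cdot(g_++g_-).
\end{equation}

Let $y(z)=(g(x),\xi)$. If the Hessian were identically $J$, one leapfrog step would act on $y$ by the linear map
\[
M(g,\xi)=\big(g+hJv,\ v-\tfrac h2(g+hJv)\big),\qquad v=\xi-\tfrac h2g .
\]
Let $Q_k(y)$ be $h^2/8$ times the squared length of the first component of $M^ky$. By \eqref{eq:matrix},
\begin{equation}\label{eq:Q}
Q_k(g,\xi)=\frac{h^2}8\sum_n\Big(\cos(k\theta_n)\,g_n+\frac{\omega_n\sin(k\theta_n)}{\sqrt{1-\eps_n}}\,\xi_n\Big)^2 .
\end{equation}
This is the linear prediction of $h^2|g|^2/8$ after $k$ more steps. Replacing one linear step by a true step changes the prediction by
\[
D_k(z)=Q_k\big(y(\Psi z)\big)-Q_{k+1}\big(y(z)\big).
\]

\begin{lemma}\label{lem:step}
$\|r\|+\sup_{k\ge0}\|D_k\|\le C\eta/\ell$.
\end{lemma}
\begin{proof}
\emph{The term $r$} (compare \cite{O}). It is odd in $v$, and $\nabla_vr=-\frac{h^2}4(R_+-R_-)v$. By (F1),
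\[
\|r\|\le\tfrac{h^2}4\|(R_+-R_-)v\|\le\tfrac12h^2K\sqrt N .
\]
If $\Lambda=K\sqrt N$, this is at most $C\eta/\ell$ by \eqref{eq:small}.

Otherwise $L\sqrt{C_P}\le\Lambda$. The map $v\mapsto R_+-R_-$ vanishes at $0$ and is $hL$-Lipschitz in Frobenius norm. Apply (F3) to each of its rows and sum. The right sides total at most $2h^2L^2N$. By symmetry of weak third derivatives, the vector of divergences of the rows is $\nabla_v\tr(R_+-R_-)$, which has length at most $hL\sqrt N$. Therefore
\[
\|r\|\le Ch^3L\sqrt N\le Ch^3L\sigma_1\Omega\le Ch^3\Lambda\Omega\le C\eta/\ell .
\]

\emph{The term $D_k$.} Put $u=g_+-g_--hJv$ and $\bar g=g_++g_-$. As functions of $v$, $u$ is odd and $\bar g$ is even. Their Jacobians are $\frac h2(R_++R_-)$ and $\frac h2(R_+-R_-)$, so both are $hK$-Lipschitz. In particular $|u|\le hK|v|$ and $|\bar g|\le2|g(m)|+hK|v|$.

By \eqref{eq:Q} and $h\omega_n\le1/2$, we can write $Q_k(g,v-\frac h2g)=\frac{h^2}8|\mathsf cg+\mathsf sv|^2$, with diagonal matrices satisfying $|\mathsf c_{nn}|\le C$ and $|\mathsf s_{nn}|\le C\omega_n$, uniformly in $k$. The points $y(\Psi z)$ and $My(z)$ have the form $(g,v-\frac h2g)$, with $g=g_+$ and $g=g_+-u$ respectively. Since $2g_+-u=\bar g+hJv$,
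\[
D_k=\frac{h^2}8\big(u\cdot\mathsf c^2\bar g+u\cdot Bv\big),\qquad B=h\mathsf c^2J+2\mathsf{cs},\qquad \|B\|_F\le C\Omega .
\]
The first product is odd in $v$, and its gradient has length at most $ChK(|\bar g|+|u|)$. By (F1) and \eqref{eq:small},
\[
\|u\cdot\mathsf c^2\bar g\|\le ChK(\Omega+hK\sqrt N)\le ChK\Omega .
\]
For the second product, Gaussian integration by parts gives $\E_v[u\cdot Bv]=hf_{B,h/2}(m)$, whose norm is at most $Ch\Lambda\Omega$ by lemma \ref{lem:trace}. Each $u_n$ is odd and $hK$-Lipschitz, so $\E_vu_n^2\le h^2K^2$ by (F1). As $B$ is diagonal, a further use of (F1) gives
\[
\Var_v(u\cdot Bv)\le2\E_v|Bu|^2+2h^2K^2\E_v|Bv|^2\le4h^2K^2\|B\|_F^2 .
\]
Altogether $\|D_k\|\le Ch^3\Lambda\Omega\le C\eta/\ell$.
\end{proof}

Leapfrog does not preserve $\mu$. The following weight lets us use lemma \ref{lem:step} at later steps all the same.

\begin{lemma}\label{lem:weight}
$W:=\exp\big(H(m,v)-\tilde H(z)\big)$ satisfies $\|W\|\le C$.
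\end{lemma}
\begin{proof}
Put $t=h/2$ and $\tilde U(x)=U(x)-\frac12x^TJx$, so that $\nabla^2\tilde U=R$. Substituting $\xi=v+tg_-$ gives
\[
\log W=\frac12\sum_n\eps_n(v_n^2-1)+b,\qquad b=\tilde U(m)-\tilde U(m-tv)-tv\cdot\nabla\tilde U(m-tv).
\]
Since $\eps_n\le1/16$ and $\sum\eps_n^2\le2\alpha_0$,
\[
\E e^{2\sum_n\eps_n(v_n^2-1)}=\prod_ne^{-2\eps_n}(1-4\eps_n)^{-1/2}\le C .
\]
By Cauchy--Schwarz it remains to bound $\E e^{4b}$. We have $\nabla_vb=t^2R_-v$, so (F2) gives
\[
\E_ve^{4(b-\E_vb)}\le\E_v\exp(Ch^4K^2|v|^2)\le2,
\]
because $h^4K^2N\le C\eta_0^2$ and $\eta_0$ is small.

Let $G(s)=\E_v\tilde U(m-sv)$. Then $G'(s)=-\E_v[v\cdot\nabla\tilde U(m-sv)]=sf_{I,s}(m)$, and so
\[
\E_vb=G(0)-G(t)+tG'(t)=t^2f_{I,t}(m)-\int_0^tsf_{I,s}(m)\,ds .
\]
By lemma \ref{lem:trace} and \eqref{eq:small}, $\|\E_vb\|_{\exp}\le Ch^2\Lambda\sqrt N\le C\eta_0\le1/4$. Thus $\E e^{4b}\le4$.
\end{proof}

\subsection{The whole trajectory}\label{sec:trajectory}

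\begin{proof}[Proof of theorem \ref{thm:law}(ii)]
Let $z_0\sim\mu$, $z_j=\Psi^jz_0$, and $\Delta^{\rm lin}=Q_\ell(y(z_0))-Q_0(y(z_0))$. For the target $\calN(0,J^{-1})$ we have $r=0$, and $M$ is the true leapfrog step. So $(Q_\ell-Q_0)(\gamma,\xi)$ has the law found in part (i). By \eqref{eq:Q}, lemma \ref{lem:static} applies to $Q_\ell-Q_0$, and gives
\begin{equation}\label{eq:lin}
d\big(\Delta^{\rm lin},\ A_\ell/2+\sqrt{A_\ell}\,\zeta_0\big)\le C\eta .
\end{equation}
By \eqref{eq:r}, $\Delta=Q_0(y(z_\ell))-Q_0(y(z_0))+\sum_{j<\ell}r(z_j)$. Telescoping,
\[
\Delta-\Delta^{\rm lin}=\sum_{j=0}^{\ell-1}\big(r+D_{\ell-1-j}\big)(z_j).
\]

Fix $a>0$, and consider the events
\[
G_j=\Big\{V(z_0)\ge-a-1,\ \ \sum_{i<j}|r(z_i)|\le1\Big\}.
\]
Let $(m_j,v_j)$ be the midpoint coordinates of $z_j$. On $G_j$,
\[
H(z_0)=\tilde H(z_0)+V(z_0)\ge\tilde H(z_j)-a-2=H(m_j,v_j)-\log W(m_j,v_j)-a-2 .
\]
The map $z_0\mapsto(m_j,v_j)$ is a volume preserving bijection. So for every $f\ge0$, by Cauchy--Schwarz and lemma \ref{lem:weight},
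\[
\E[f(z_j);G_j]\le e^{a+2}\int fW\,d\mu(m,v)\le Ce^a\|f\| .
\]
Nonnegative numbers $t_j$ satisfy $1\wedge\sum_jt_j\le\sum_jt_j\mathbf 1\{\sum_{i<j}t_i\le1\}$. Take $t_j=(|r|+|D_{\ell-1-j}|)(z_j)$ and use lemma \ref{lem:step}:
\begin{equation}\label{eq:good}
\E\big[1\wedge|\Delta-\Delta^{\rm lin}|;\,G_0\big]\le\sum_{j<\ell}\E[t_j;G_j]\le Ce^a\eta .
\end{equation}

It remains to bound $\Prob(G_0^c)$. With $\gamma$ in place of $g(X)$, the variable $V$ has the law of $V^*=\frac12\sum_n\eps_n(\zeta_n^2-1)$. From $s-\frac12\log(1+2s)\le s^2$ for $s\ge0$ we get $\E e^{-tV^*}\le e^{\alpha t^2/2}$ for $t\ge0$. So $\Prob(V^*\le-a)\le e^{-a^2/(2\alpha_0)}$. Apply lemma \ref{lem:static} with a smooth cutoff that falls from $1$ at $-a-1$ to $0$ at $-a$. This gives $\Prob(G_0^c)\le e^{-a^2/(2\alpha_0)}+C\eta$. Together with \eqref{eq:good},
\[
d(\Delta,\Delta^{\rm lin})\le2\,\E\big[1\wedge|\Delta-\Delta^{\rm lin}|\big]\le C\big(e^a\eta+e^{-a^2/(2\alpha_0)}\big).
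\]
For $a=(1-\beta)\log(1/\eta)$ this is at most $C\eta^\beta$. Now add \eqref{eq:lin}.
\end{proof}

\subsection{The normal limit and its converse}

\begin{proof}[Proof of theorem \ref{thm:limit}]
For integers $j$ put $\psi(j)=\sum_nw_n\cos(2j\theta_n)$. If $h\omega_N\le1/2$ and $\alpha\le\alpha_0$, then $\eps_n^2=2\alpha w_n$ and \eqref{eq:A} give
\begin{equation}\label{eq:moments}
\E[A_\ell\mid\ell]=\alpha(1-\psi(\ell))+O(\eps_N),\qquad \Var(A_\ell\mid\ell)=O(\eps_N^2),\qquad \eps_N^2\le2\alpha\lambda .
\end{equation}

\emph{The bound \eqref{eq:rate}.} We may assume $\lambda\le1/(512\alpha_0)$. Then $h\omega_N\le1/2$, so $\theta_n\le\pi/4$ and $h\le\sigma_1$. Extend $\rho$ by zero, and let $p_j=\Prob(\ell=j)$ for $j\in\mathbb Z$. Bounded variation gives
\[
|1-e^{i\vartheta}|\,|\E e^{i\ell\vartheta}|\le\sum_j|p_{j+1}-p_j|\le\int|\rho(t+h/\sigma_1)-\rho(t)|\,dt\le Ch/\sigma_1 .
\]
Use this with $\vartheta=2(\theta_m\pm\theta_n)$, for which $2h|\omega_m-\omega_n|\le|\vartheta|\le\pi$. We obtain
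\[
\E\psi(\ell)^2\le C\sum_{m,n}\frac{w_mw_n}{1+\sigma_1|\omega_m-\omega_n|}\le C\lambda\log(e/\lambda).
\]
For the last step, fix $m$. The indices with $j\le\sigma_1|\omega_m-\omega_n|<j+1$ have total weight $O(\lambda)$. Sum over $j\le1/\lambda$, and bound the remaining terms by $\lambda$.

By \eqref{eq:moments}, $\E|A_\ell-\alpha|\le C\sqrt{\lambda\log(e/\lambda)}$. For $F$ as in the definition of $d$, the function $a\mapsto\E F(a/2+\sqrt a\,\zeta_0)$ has derivative $\frac12\E(F'+F'')(a/2+\sqrt a\,\zeta_0)$, so it is $1$-Lipschitz. Finally, average theorem \ref{thm:law}(ii) over $\ell$, using $1+h\ell/\sigma_1\le2+T$. This proves \eqref{eq:rate}.

\emph{Part (i).} Approximate $\rho$ in $L^1$ by a compactly supported step density $\rho'$. Replacing $\rho$ by $\rho'$ moves the law of $\Delta$ by at most $\|\rho-\rho'\|_1$ in the metric $d$, uniformly along the sequence. Apply \eqref{eq:rate} to $\rho'$, and then let $\rho'\to\rho$.

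\emph{Part (ii).} By theorem \ref{thm:law}(ii) and bounded convergence in $T$, $A_\ell/2+\sqrt{A_\ell}\,\zeta_0$ has the same normal limit $Y$ as $\Delta$. The variables $A_\ell$ are bounded in $L^4$. For any subsequential limit $A$ in law, $Y$ has the law of $A/2+\sqrt A\,\zeta_0$. Thus $\E e^{-Y}=1$, which for a normal law means $\Var Y=2\E Y$. But $\Var Y=2\E Y+\frac14\Var A$. So $A$ is the constant $2\E Y$, and $A_\ell$ converges to this constant in $L^2$.

We next show $\eps_N\to0$. Call $j\ge1$ good if $|\sin j\theta_N|\ge\frac12\sin\theta_N$. The integer $1$ is good. So is one of any two consecutive integers, since $\sin\theta\le|\sin j\theta|+|\sin(j+1)\theta|$. Hence the $t\in(0,t_0)$ for which $\lceil\sigma_1t/h\rceil$ is good have Lebesgue measure at least $t_0/2$. As $\rho>0$ almost everywhere there, $\Prob(\ell\text{ is good})$ is bounded below. Now
\[
2\eps_N^4\,\E\sin^4(\ell\theta_N)\le\E\Var(A_\ell\mid\ell)\le\Var A_\ell\to0
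\]
forces $\eps_N\to0$. In particular $\sigma_1/h\ge1/(h\omega_N)\to\infty$.

By \eqref{eq:moments}, $\psi(\ell)$ tends in probability to a constant $c$. So $\psi(\lceil\sigma_1t/h\rceil)\to c$ in Lebesgue measure on $(0,t_0)$. With $k=\lfloor t_0\sigma_1/(2h)\rfloor$, this gives $k^{-1}\sum_{|j|<2k}|\psi(j)-c|\to0$. Introduce the Fej\'er kernel
\[
\varphi_k(x)=\frac1k\sum_{|j|<k}\Big(1-\frac{|j|}k\Big)\cos jx=\Big(\frac{\sin(kx/2)}{k\sin(x/2)}\Big)^2 .
\]
Summing $\psi(j)-c$ against $k^{-1}(1-|j|/k)\cos jx$, we find
\begin{equation}\label{eq:fejer}
\sup_x\Big|\frac12\sum_nw_n\big[\varphi_k(x-2\theta_n)+\varphi_k(x+2\theta_n)\big]-c\,\varphi_k(x)\Big|\to0,
\end{equation}
and likewise with $2k$ in place of $k$. Put $x=0$ in both and subtract. Since $\varphi_{2k}(2\theta)=\varphi_k(2\theta)\cos^2k\theta$,
\[
\sum_nw_n\varphi_k(2\theta_n)\sin^2k\theta_n=\sum_nw_n\varphi_k(2\theta_n)^2\,(k\sin\theta_n)^2\to0 .
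\]
Because $h/\sigma_1\le\theta_n\le\pi/4$, the factors $k\sin\theta_n$ are bounded below. Cauchy--Schwarz then gives $c=\lim\sum_nw_n\varphi_k(2\theta_n)=0$.

So \eqref{eq:fejer} shows that $\sup_x\sum_nw_n\varphi_k(x-2\theta_n)\to0$. We have $\varphi_k\ge4/\pi^2$ on $[-\pi/k,\pi/k]$. The numbers $2\theta_n$ coming from a frequency band of width $1/\sigma_1$ lie in an interval of length $4h/\sigma_1\le2t_0/k$. A bounded number of translates of $[-\pi/k,\pi/k]$ cover such an interval. Hence $\lambda\to0$.
\end{proof}

\subsection{The cost bounds}

Center the Gaussian. Let $P$ be the transition operator and $\calE(f)=\langle f,(I-P)f\rangle$ its Dirichlet form in $L^2(p)$. It is the average of the forms $\calE_{h,\ell}$ for fixed $(h,\ell)$. With $\bar f=f-\E_pf$, the spectral theorem gives the standard formula \cite{KV}
\begin{equation}\label{eq:avar}
\avar(f)=2\langle\bar f,(I-P)^{-1}\bar f\rangle-\Var_pf ,
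\end{equation}
where both sides may be infinite. For a Gaussian, $r=0$ in \eqref{eq:r}. So for all $h$ and $\ell$, a proposal $x\to x'$ has
\begin{equation}\label{eq:S}
\Delta=h^2\big(S(x')-S(x)\big),\qquad S=|g|^2/8 .
\end{equation}

\begin{proof}[Proof of theorem \ref{thm:cost}(i)]
The idea is that small steps make $x_1$ slow, while large steps make $S$ slow. Let $v_*=\sup_{|f|\le1}\avar(f)$, which we may assume finite.

First, $v_*\ge1$. The inequality $(1+s)/(1-s)\ge1+2s$ on $[-1,1)$ gives $\avar(f)\ge\Var_pf+2\Cov(f(X_0),f(X_1))$. Split $\RN$ into $k$ cells of equal probability, and let $f$ take independent fair signs on them. Averaged over the signs, the right side is at least $1-3/k$. Let $k\to\infty$.

For $\phi\in L^2(p)$ take $f=\operatorname{sign}\bar\phi$. Then Cauchy--Schwarz and \eqref{eq:avar} give
\begin{equation}\label{eq:test}
(\E_p|\bar\phi|)^2=\langle\bar f,\bar\phi\rangle^2\le\tfrac12(v_*+1)\,\calE(\phi)\le v_*\,\calE(\phi).
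\end{equation}

Take $\phi=x_1/\sigma_1$, and put $t=h\ell/\sigma_1$. If $h\le\sigma_1$, then $\eps_1\le1/4$ and $\theta_1\le\pi h/(3\sigma_1)$. Ignoring rejections, \eqref{eq:matrix} gives
\[
\calE_{h,\ell}(\phi)\le\frac12\Big[(1-\cos\ell\theta_1)^2+\frac{\sin^2\ell\theta_1}{1-\eps_1}\Big]\le\frac43(1-\cos\ell\theta_1)\le t^2 .
\]
Also $\calE_{h,\ell}(\phi)\le2$ always, and $t>1$ if $h>\sigma_1$. So $\calE_{h,\ell}(\phi)\le2\min(t,t^2)$ in every case. As $(\E_p|\phi|)^2=2/\pi$, \eqref{eq:test} yields
\begin{equation}\label{eq:slow}
v_*\ge\frac{\sigma_1}{\pi\,\E[h\ell]},\qquad v_*\ge\frac{\sigma_1^2}{\pi\,\E[(h\ell)^2]} .
\end{equation}

Now take $\phi=S$. By reversibility, the accepted moves that raise $S$ and those that lower it contribute equally. So by \eqref{eq:S},
\[
\calE_{h,\ell}(S)=h^{-4}\,\E[\Delta^2e^{-\Delta};\Delta>0]\le4e^{-2}h^{-4}.
\]
The variable $\bar S$ has the law of $\frac18\sum_n\omega_n^2(\zeta_n^2-1)$. Hence $\E\bar S^2=\nu^4/32$ and $\E\bar S^4\le15(\E\bar S^2)^2$. By H\"older's inequality, $(\E|\bar S|)^2\ge(\E\bar S^2)^3/\E\bar S^4\ge\nu^4/480$. Thus
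\begin{equation}\label{eq:fast}
v_*\ge\frac{\nu^4}{260\,\E[h^{-4}]} .
\end{equation}
Multiply \eqref{eq:fast}, the second bound in \eqref{eq:slow}, and the square of the first. The result is $\mathrm{Cost}^4\ge\kappa^4/(260\pi^3\Gamma)$, and $260\pi^3<10^4$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:cost}(ii)]
We view the proposal as a chain that is reversible for a nearby Gaussian, as in \cite{NF,AGS}. We then compare Dirichlet forms in the spirit of \cite{ALPW}. Constants are now universal. We have $\eps_n\le1/36$ and $\sum_n\eps_n^2\le1$.

Let $\hat p=\calN(0,\diag(\sigma_n^2/(1-\eps_n)))$. In the coordinates $u_n=\sqrt{1-\eps_n}\,x_n/\sigma_n$, the proposal is $u_n'=\cos(\ell\theta_n)u_n+\sin(\ell\theta_n)\xi_n$. It is reversible for $\hat p$, and the Hermite polynomials diagonalize it, with eigenvalues $\E\prod_n\cos^{k_n}(\ell\theta_n)$. Since $\sin\theta_n=h\omega_n\sqrt{1-\eps_n}\ge1/(4\kappa)$, summing a geometric series gives $|\E\cos2\ell\theta_n|\le1/(9\kappa\sin\theta_n)\le1/2$. So every nonconstant Hermite polynomial has eigenvalue at most
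\[
\max_n\E|\cos\ell\theta_n|\le1-\tfrac12\min_n\E\sin^2\ell\theta_n\le\tfrac78 .
\]

Let $\hat\E$ denote expectation over $x\sim\hat p$ and its proposal $x'$, with primes marking values at $x'$. Put $w=p/\hat p$, which is proportional to $e^{-h^2S}$. The eigenvalue bound and \eqref{eq:S} give
\[
\Var_{\hat p}f\le4\,\hat\E(f-f')^2,\qquad \calE(f)=\tfrac12\hat\E\big[(w\wedge w')(f-f')^2\big].
\]
Moreover $\E_pw^s=\prod_n(1-\eps_n)^{-s/2}(1+s\eps_n)^{-1/2}\le C$ for $|s|\le16$, because the terms linear in $\eps_n$ cancel.

Let $\|f\|_{L^4(p)}\le1$. By H\"older's inequality, $\E_{\hat p}|f|^3=\E_p[|f|^3/w]\le C$. In particular $c=\E_{\hat p}f$ is bounded. Two more uses of H\"older's inequality give
\begin{align*}
\Var_pf&\le\E_{\hat p}[w(f-c)^2]\le(\Var_{\hat p}f)^{8/9}\big(\E_p[w^8(f-c)^2]\big)^{1/9},\\
\hat\E(f-f')^2&\le(2\calE(f))^{3/4}\big(\hat\E[(w\wedge w')^{-3}(f-f')^2]\big)^{1/4}.
\end{align*}
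The last factor on the first line is bounded by Cauchy--Schwarz, since $\E_pw^{16}\le C$. The last factor on the second line is bounded by H\"older's inequality with exponents $3$ and $3/2$, since $\hat\E(w\wedge w')^{-9}\le2\E_pw^{-10}\le C$. Therefore
\[
\Var_pf\le C\,\calE(f)^{2/3}\qquad\text{whenever }\|f\|_{L^4(p)}\le1 .
\]

The operators $e^{-t(I-P)}$ are contractions of $L^4(p)$, so this applies to $f_t=e^{-t(I-P)}f$. The function $y(t)=\Var_pf_t$ satisfies $y(0)\le1$ and $y'=-2\calE(f_t)\le-y^{3/2}/C$. Hence $y(t)\le C(1+t)^{-2}$, and
\[
\langle\bar f,(I-P)^{-1}\bar f\rangle=2\int_0^\infty y(t)\,dt\le C .
\]
The claims follow from \eqref{eq:avar} and $\E\ell\le10\kappa$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ALPW} C.~Andrieu, A.~Lee, S.~Power and A.~Q.~Wang. Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.} 50 (2022).

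\bibitem{AGS} S.~Apers, S.~Gribling and D.~Szil\'agyi. Hamiltonian Monte Carlo for efficient Gaussian sampling: long and random steps. arXiv:2209.12771.

\bibitem{BPRSS} A.~Beskos, N.~Pillai, G.~Roberts, J.~M.~Sanz-Serna and A.~Stuart. Optimal tuning of the hybrid Monte Carlo algorithm. \emph{Bernoulli} 19 (2013).

\bibitem{BL} S.~Bobkov and M.~Ledoux. Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probab. Theory Related Fields} 107 (1997).

\bibitem{BR} N.~Bou-Rabee. Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322.

\bibitem{CSS} M.~P.~Calvo, D.~Sanz-Alonso and J.~M.~Sanz-Serna. HMC: reducing the number of rejections by not using leapfrog and some results on the acceptance rate. \emph{J. Comput. Phys.} 437 (2021).

\bibitem{CGJ} Y.~Chen, K.~Gatmiry and M.~Jiang. When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724.

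\bibitem{DSZ} P.~Dobson, J.~M.~Sanz-Serna and K.~C.~Zygalakis. Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586.

\bibitem{F} M.~Fathi. Stein kernels and moment maps. \emph{Ann. Probab.} 47 (2019).

\bibitem{KP} A.~D.~Kennedy and B.~Pendleton. Cost of the generalised hybrid Monte Carlo algorithm for free field theory. \emph{Nuclear Phys. B} 607 (2001).

\bibitem{KV} C.~Kipnis and S.~R.~S.~Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104 (1986).

\bibitem{L} I.~Langmore, M.~Dikovsky, S.~Geraedts, P.~Norgaard and R.~von Behren. A condition number for Hamiltonian Monte Carlo. arXiv:1905.09813.

\bibitem{LST} Y.~T.~Lee, R.~Shen and K.~Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480.

\bibitem{N} R.~M.~Neal. MCMC using Hamiltonian dynamics. arXiv:1206.1901.

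\bibitem{NF} R.~A.~Norton and C.~Fox. Tuning of MCMC with Langevin, Hamiltonian, and other stochastic autoregressive proposals. arXiv:1610.00781.

\bibitem{O} S.~Oberd\"orster. High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo. arXiv:2611.21305.

\bibitem{P} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.

\end{thebibliography}

\end{document}
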